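\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}

\title[Restricted isometry bounds for the Paley matrix]{Improved restricted isometry bounds for the Paley matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Satake deduced from the Paley graph conjecture that the Paley matrix has the restricted isometry property (RIP) beyond the square-root bottleneck. We weaken his hypothesis and increase his sparsity exponent. A saving of $p^{-\beta}$ in double character sums over sets of size $\sqrt p$ gives every exponent below $1/2+\beta$, and any power saving over Vinogradov's bound at a single size $p^\alpha$, $\alpha<1$, breaks the bottleneck. We do not break the bottleneck unconditionally, but we prove without any hypothesis that the RIP constant stays bounded away from $1$ up to sparsity $(\sqrt3-\varepsilon)\sqrt p$.
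\end{abstract}

\maketitle

\section{Introduction}
\label{sect-intro}

A sparse signal can be recovered from few linear measurements when the measurement matrix nearly preserves the lengths of sparse vectors~\cite{Ca2008}.

\begin{definition}[Restricted isometry property, RIP]
For a complex $M\times N$ matrix $\Phi$, let $\delta_K$ be the least $\delta\geq0$ such that
\[
(1-\delta)\|x\|^2\leq\|\Phi x\|^2\leq(1+\delta)\|x\|^2
\]
whenever $x\in\mathbb C^N$ has at most $K$ non-zero entries, where $\|\cdot\|$ is the $\ell_2$ norm. If $\delta_K\leq\delta<1$, we say that $\Phi$ has the {\it $(K,\delta)$-RIP}.
\end{definition}

If the columns are unit vectors whose inner products have modulus at most $\mu$, then $\delta_K\leq(K-1)\mu$. For $N\geq2M$, the Welch bound~\cite{W1974} confines this {\it coherence bound} to $K=O(\sqrt M)$. This is the {\it square-root bottleneck}.

\begin{problem}[\cite{BDFKK2011}]
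\label{prob}
Find explicit matrices with $\delta_K<\sqrt2-1$ and $K=\Omega(M^\gamma)$ for some $\gamma>1/2$.
\end{problem}

Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK2011} gave the first solution, and K\"ummerle and Mixon~\cite{KM2026} recently reached $K=M^{2/3-o(1)}$. Neither construction is the {\it Paley matrix} $\Phi_p$, which was proposed as a solution in~\cite{BFMW2013}; see also \cite[Conjecture 29]{BDLNR2026}. For $\Phi_p$ the coherence bound is $\delta_K\leq(K-1)/\sqrt p$, and Arian and Y{\i}lmaz~\cite{AY2019} gained a factor $2/\pi$ when $p\equiv3\pmod4$.

The known results that take $\Phi_p$ past the bottleneck are conditional. Bandeira, Mixon and Moreira~\cite{BMM2017} treated $p\equiv1\pmod4$, and Satake~\cite{S2021} treated all large primes under the {\it Paley graph conjecture}. Satake later proved a converse for $p\equiv1\pmod4$~\cite{S2024}. Towards the conjecture itself, Cochrane~\cite{C2026}, going beyond Hanson and Petridis~\cite{HP2021}, showed that a double character sum over sets of size at least $10p^{2/5}$ never attains the trivial bound. The RIP requires much more cancellation than this.

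We prove two main results. The first improves the main theorem of~\cite{S2021}. From a saving $p^{-\beta}$ for sets larger than $p^\alpha$, that theorem gives the exponents
\[
\gamma<\frac12+\min\Bigl\{\beta,\ \frac12-\alpha\Bigr\},
\]
and it needs $\alpha<1/2$. From the same input we obtain
\[
\gamma<\frac12+\min\Bigl\{\beta,\ \frac43\Bigl(\frac12+\beta-\alpha\Bigr)\Bigr\}
\]
for any $\alpha<1$. Our estimate loses no logarithm. As a result, an arbitrarily slow saving for sets of size $\sqrt p$ is both necessary and sufficient for having $\delta_K\to0$ with $K/\sqrt p\to\infty$.

The second result is unconditional. For every $c<\sqrt3$, the constant $\delta_K$ is bounded away from $1$ for $K\leq c\sqrt p$ and large $p$. The unconditional bounds quoted above give this for $c<1$, or for $c<\pi/2$ when $p\equiv3\pmod4$. The gain here is only a constant factor, and we do not prove unconditionally that $\Phi_p$ solves Problem~\ref{prob}.

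Section~\ref{sect-prelim} fixes the notation and states Satake's theorem. The two main results are proved in Sections~\ref{sect-main1} and~\ref{sect-main2}, which are independent of each other.

\section{Preliminaries}
\label{sect-prelim}

Let $p$ be an odd prime, $Q_p$ the set of non-zero squares in $\F_p$, and $\chi$ the quadratic character, with $\chi(0)=0$. Put $\psi(a)=\exp(2\pi\sqrt{-1}\,a/p)$. Let $r=0$ if $p\equiv1\pmod4$ and $r=1$ otherwise.

\begin{definition}[Paley matrix, \cite{BMM2017}, \cite{S2021}]
The matrix $\Phi_p$ has rows indexed by $\{0\}\cup Q_p$ and columns $\phi_a$ indexed by $a\in\F_p\cup\{\infty\}$. For $a\in\F_p$, the column $\phi_a$ has entry $1/\sqrt p$ in row $0$ and entry $\sqrt{2/p}\,\psi(ab)$ in row $b\in Q_p$. The column $\phi_\infty$ has entry $(\sqrt{-1})^r$ in row $0$ and zeros elsewhere.
\end{definition}

From now on, $\delta_K$ refers to $\Phi_p$. The evaluation of the quadratic Gauss sum gives
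\[
\langle\phi_a,\phi_b\rangle=\frac{(\sqrt{-1})^r\chi(a-b)}{\sqrt p}
\]
for distinct $a,b\in\F_p$ (see~\cite{S2021}), and clearly $|\langle\phi_a,\phi_\infty\rangle|=1/\sqrt p$.

For real vectors $x,y$ indexed by $\F_p$, write
\[
(\chi*y)(a)=\sum_b\chi(a-b)y_b,\qquad B(x,y)=\sum_{a,b}x_ay_b\chi(a-b).
\]
For sets we put $B(S,T)=B(\mathbf 1_S,\mathbf 1_T)$. Note that $|B(x,y)|=|B(y,x)|$. The sum $\sum_a\chi(a-b)\chi(a-b')$ is $p-1$ for $b=b'$ and $-1$ otherwise, so
\begin{equation}
\label{eq-parseval}
\|\chi*y\|\leq\sqrt p\,\|y\|.
\end{equation}
This contains Vinogradov's bound $|B(S,T)|\leq\sqrt{p|S||T|}$.

For $1\leq K\leq p$, let $\sigma_K$ be the largest operator norm of a matrix
\[
A_U=\bigl(\chi(a-b)/\sqrt p\bigr)_{a,b\in U},\qquad U\subset\F_p,\quad |U|=K.
\]
Since $A_U$ is real, its norm is attained on real vectors. The inner products with $\phi_\infty$ add to a Gram matrix a border of norm at most $\sqrt{K/p}$. Hence
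\begin{equation}
\label{eq-sigma}
\sigma_K\leq\delta_K\leq\sigma_K+\sqrt{K/p}.
\end{equation}

\begin{conjecture}[Paley graph conjecture, e.g.\ \cite{CG1988}]
\label{conj-pgc}
Say that $\mathcal P(\alpha,\beta)$ holds for $p$ if $|B(S,T)|\leq p^{-\beta}|S||T|$ whenever $|S|,|T|>p^\alpha$. For every $0<\alpha\leq1$ there is $\beta>0$ such that $\mathcal P(\alpha,\beta)$ holds for all large $p$.
\end{conjecture}

In terms of this property, the proof of the main theorem of~\cite{S2021} gives the following.

\begin{theorem}[\cite{S2021}]
\label{thm-satake}
Suppose that $\mathcal P(\alpha,\beta)$ holds for all large $p$ and that $\max\{\alpha+\beta,1/2-\beta\}<\tau<1/2$. Then $\Phi_p$ has the $(p^{\tau+\beta},p^{\tau-1/2+o(1)})$-RIP.
\end{theorem}

We shall measure cancellation at one size at a time.

\begin{definition}
For an integer $1\leq n\leq p$, let
\[
\eta(n)=\max_{|S|=|T|=n}\frac{|B(S,T)|}{n^2}.
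\]
\end{definition}

\begin{remark}
Averaging over the $n$-element subsets of $S$ and $T$ shows that
\begin{equation}
\label{eq-sample}
|B(S,T)|\leq\eta(n)|S||T|\qquad\text{if }|S|,|T|\geq n.
\end{equation}
Thus for $\alpha<1$, the property $\mathcal P(\alpha,\beta)$ is equivalent to $\eta(\lfloor p^\alpha\rfloor+1)\leq p^{-\beta}$. Also, taking $U\supset S\cup T$ and using (\ref{eq-sigma}) gives
\begin{equation}
\label{eq-converse}
\delta_{2n}\geq n\eta(n)/\sqrt p\qquad(n\leq p/2).
\end{equation}
An inequality of this kind is the basis of~\cite{S2024}.
\end{remark}

\section{Deriving the RIP from sets of a single size}
\label{sect-main1}

Our first main result multiplies the coherence bound by $\eta(n)$, at the price of an explicit error term.

\begin{theorem}
\label{thm-main1}
Let $1\leq n\leq p/2$ and $1\leq K\leq p$ be integers. Put $\eta=\eta(n)$ and $\ell=\log p/\log(p/n)$. Then
\begin{align}
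\delta_K&\leq\frac{\eta K}{\sqrt p}+70\,\ell\sqrt{\frac{n\eta K}{p}},\label{eq-main-a}\\
\delta_K&\leq\frac{\eta K}{\sqrt p}+70\,\ell\,\frac{\sqrt{n\eta}\,K^{3/8}}{p^{7/16}}+4\Bigl(\frac Kp\Bigr)^{1/4}.\label{eq-main-b}
\end{align}
\end{theorem}

The factor $\ell$ is bounded when $n=O(p^\alpha)$ for a fixed $\alpha<1$. We record two consequences before giving the proof.

\begin{corollary}
\label{cor-exponent}
Let $0<\alpha<1$ and $0<\beta<1/2$, and suppose that $\mathcal P(\alpha,\beta)$ holds for all large $p$. If
\[
0<\gamma<\frac12+\min\Bigl\{\beta,\ \frac43\Bigl(\frac12+\beta-\alpha\Bigr)\Bigr\},
\]
then there is $\kappa>0$ such that $\Phi_p$ has the $(p^\gamma,p^{-\kappa})$-RIP for all large $p$. Moreover, $\delta_K=O(Kp^{-1/2-\beta})$ for $p^{\alpha+\beta}\leq K\leq p$.
\end{corollary}

\begin{proof}
Take $n=\lfloor p^\alpha\rfloor+1$. For $K=\lfloor p^\gamma\rfloor$, the three terms of (\ref{eq-main-b}) are at most constant multiples of
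\[
p^{\gamma-1/2-\beta},\qquad p^{(\alpha-\beta)/2+3\gamma/8-7/16},\qquad p^{(\gamma-1)/4},
\]
and each exponent is negative. The last claim follows from (\ref{eq-main-a}).
\end{proof}

The last claim contains Theorem~\ref{thm-satake} and removes its factor $p^{o(1)}$. The first claim solves Problem~\ref{prob} as soon as $\beta>\alpha-1/2$, whereas Vinogradov's bound gives $\beta=\alpha-1/2$. It reaches every $\gamma<1/2+\beta$ when $\alpha\leq1/2+\beta/4$. For example, from $\mathcal P(0.49,0.2)$ it gives every $\gamma<0.7$, where Theorem~\ref{thm-satake} gives $\gamma<0.51$. By (\ref{eq-converse}), an exponent above $1/2+\beta$ would itself yield a saving better than $p^{-\beta}$ for sets of size $p^\gamma$.

\begin{corollary}
\label{cor-criterion}
As $p\to\infty$ along any sequence of primes, the following are equivalent.
\begin{enumerate}
\item $\eta(\lceil\sqrt p\,\rceil)\to0$.
\item There are integers $K=K(p)$ with $K/\sqrt p\to\infty$ and $\delta_K\to0$.
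\end{enumerate}
\end{corollary}

\begin{proof}
Put $n=\lceil\sqrt p\,\rceil$ and $\eta=\eta(n)$. Assume (1), and choose $K\leq p$ so that $K/\sqrt p\to\infty$ and $\xi=\eta K/\sqrt p\to0$. Then $\delta_K\leq\xi+O(\sqrt\xi)$ by (\ref{eq-main-a}). Conversely, (\ref{eq-converse}) gives $\eta\leq\delta_{2n}\leq\delta_K$ once $K\geq2n$.
\end{proof}

The proof of Theorem~\ref{thm-main1} uses three lemmas. For the rest of this section, $n,\eta,\ell$ are as in the theorem and
\[
L=90\,\ell^2n\eta.
\]
The argument in~\cite{S2021} uses only the trivial bound when one of the sets has fewer than $n$ elements. The first lemma shows that the hypothesis at size $n$ controls these sets too. It uses random translates, a familiar device in harmonic analysis.

\begin{lemma}
\label{lem-translate}
For $1\leq t\leq n$ we have $t\eta(t)\leq L$. In particular, $L\geq\eta(1)=1$.
\end{lemma}

\begin{proof}
Suppose first that $|S'|\leq n$, and choose an $n$-element set $S''$ disjoint from $S'$. Then $\mathbf 1_{S'}=\mathbf 1_{S'\cup S''}-\mathbf 1_{S''}$. Both sets on the right have at least $n$ elements, and their sizes sum to at most $3n$. Doing this in both variables, we obtain from (\ref{eq-sample}) that
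\begin{equation}
\label{eq-pad}
|B(S',T')|\leq9n^2\eta\qquad\text{if }|S'|,|T'|\leq n.
\end{equation}

Now let $|S|=|T|=t$ and $|B(S,T)|=t^2\eta(t)$. Put $R=\lfloor n/t\rfloor$, so that $n/2\leq Rt\leq n$. Choose $z_1,\ldots,z_R\in\F_p$ independently and uniformly, and set
\[
F=\sum_{i=1}^R\mathbf 1_{S+z_i},\qquad G=\sum_{i=1}^R\mathbf 1_{T+z_i}.
\]
The term $B(S+z_i,T+z_j)$ equals $B(S,T)$ if $i=j$ and has mean zero otherwise. Hence $\mathbb E\,B(F,G)=R\,B(S,T)$. The function $F$ is the sum of the indicators of the sets $\{F\geq m\}$ for $1\leq m\leq\|F\|_\infty$, and each of these has at most $n$ elements. The same holds for $G$. By (\ref{eq-pad}),
\begin{equation}
\label{eq-levels}
Rt^2\eta(t)\leq9n^2\eta\;\mathbb E\bigl(\|F\|_\infty\|G\|_\infty\bigr).
\end{equation}

For an integer $m\geq\ell$, the union bound gives
\[
\Pr(\|F\|_\infty\geq m)\leq p\binom Rm\Bigl(\frac tp\Bigr)^m\leq\frac{p\,(n/p)^m}{m!}\leq\frac1{m!}.
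\]
Since $\ell\geq1$, it follows that
\[
\mathbb E\|F\|_\infty^2=\sum_{m\geq1}(2m-1)\Pr(\|F\|_\infty\geq m)\leq\ell^2+e+1\leq5\ell^2,
\]
and likewise for $G$. By the Cauchy--Schwarz inequality, the right side of (\ref{eq-levels}) is at most $45\ell^2n^2\eta$. Dividing by $Rt\geq n/2$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem-small}
For all real vectors $x$ and $y$,
\[
|B(x,y)|\leq\eta\|x\|_1\|y\|_1+2L\bigl(\|x\|_1\|y\|_\infty+\|x\|_\infty\|y\|_1\bigr).
\]
\end{lemma}

\begin{proof}
We claim that all sets $S,T\subset\F_p$ satisfy
\begin{equation}
\label{eq-allsets}
|B(S,T)|\leq\eta|S||T|+L(|S|+|T|).
\end{equation}
We may assume that $1\leq t=|T|\leq|S|$. If $t\geq n$, then (\ref{eq-sample}) applies directly. If $t<n$, then (\ref{eq-sample}) at size $t$ and Lemma~\ref{lem-translate} give $|B(S,T)|\leq t\eta(t)|S|\leq L|S|$.

Next write
\[
x=\int_0^{\|x\|_\infty}\bigl(\mathbf 1_{\{x>s\}}-\mathbf 1_{\{x<-s\}}\bigr)\,ds,
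\]
and similarly for $y$. Apply (\ref{eq-allsets}) to each of the four resulting pairs of level sets and integrate. The lemma follows because $\int_0^\infty|\{a:|x_a|>s\}|\,ds=\|x\|_1$.
\end{proof}

Lemma~\ref{lem-small} is effective for vectors with small entries. Large entries will be handled by the classical moment argument with Weil's bound; see Karatsuba~\cite{K2008}.

\begin{lemma}
\label{lem-large}
If $x,y$ are real, $\|x\|\leq1$, and $x$ has at most $K$ non-zero entries, then
\[
|B(x,y)|\leq\tfrac32K^{1/4}\bigl(p^{1/4}\|y\|+p^{1/8}\|y\|_1\bigr).
\]
\end{lemma}

\begin{proof}
We have
\[
\|\chi*y\|_4^4=\sum_{b_1,\ldots,b_4}y_{b_1}y_{b_2}y_{b_3}y_{b_4}\sum_a\chi\Bigl(\prod_{i=1}^4(a-b_i)\Bigr).
\]
The quadruples that split into two equal pairs contribute at most $3p\|y\|^4$. For any other quadruple, the monic quartic is not a square, so the inner sum has modulus at most $3\sqrt p$ by Weil's bound \cite[Theorem 5.41]{LN1997}. Thus $\|\chi*y\|_4^4\leq3p\|y\|^4+3\sqrt p\,\|y\|_1^4$. Now use H\"older's inequality, together with $\|x\|_{4/3}\leq K^{1/4}$ and $3^{1/4}<3/2$.
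\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main1}]
Let $x,y$ be real unit vectors with at most $K$ non-zero entries each, and let $\lambda>0$. Write $x=x'+x''$, where $x'$ keeps the entries of modulus greater than $\lambda$. Then
\[
\|x'\|_1\leq1/\lambda,\qquad\|x''\|_\infty\leq\lambda,\qquad\|x''\|_1\leq\|x\|_1\leq\sqrt K.
\]
Split $y$ in the same way. Applying Lemma~\ref{lem-small} to $B(x'',y'')$, we get
\begin{equation}
\label{eq-split}
|B(x,y)|\leq\eta K+4L\lambda\sqrt K+|B(x,y')|+|B(x',y'')|.
\end{equation}

Each of the last two terms is trivially at most $\sqrt K/\lambda$. With $\lambda=L^{-1/2}$, this gives $\sqrt p\,\sigma_K\leq\eta K+6\sqrt{LK}$. Since $L\geq1$, it follows from (\ref{eq-sigma}) that $\sqrt p\,\delta_K\leq\eta K+7\sqrt{LK}$. As $\sqrt L\leq10\ell\sqrt{n\eta}$, this proves (\ref{eq-main-a}).

Alternatively, by Lemma~\ref{lem-large}, the last two terms of (\ref{eq-split}) sum to at most $3K^{1/4}(p^{1/4}+p^{1/8}/\lambda)$. With $\lambda=L^{-1/2}K^{-1/8}p^{1/16}$, we obtain
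\[
\sqrt p\,\sigma_K\leq\eta K+7\sqrt L\,K^{3/8}p^{1/16}+3(Kp)^{1/4}.
\]
Together with (\ref{eq-sigma}) and $\sqrt{K/p}\leq(K/p)^{1/4}$, this proves (\ref{eq-main-b}).
\end{proof}

\section{The RIP of the Paley matrix without any conjecture}
\label{sect-main2}

We turn to the second main result, which holds for primes in both classes modulo $4$.

\begin{theorem}
\label{thm-main2}
Fix $c>1/\sqrt2$, and let $K=\lfloor c\sqrt p\rfloor$. Then the following hold as $p\to\infty$.
\begin{enumerate}
\item $\delta_K\leq\bigl(c-\frac1{4c}\bigr)^{1/3}+o(1)$.
\item If $c<\sqrt3$, then there is $\delta(c)<1$ such that $\Phi_p$ has the $(K,\delta(c))$-RIP for all large $p$.
\end{enumerate}
\end{theorem}

The bound in (1) is smaller than the coherence bound $c+o(1)$, because $c^3-c+1/(4c)=(2c^2-1)^2/(4c)$. For $c=1$ it is less than $0.91$. Over a field of square order $q$, the subfield of order $\sqrt q$ is a clique of the Paley graph and forces $\delta_{\sqrt q}\geq1-1/\sqrt q$. The proof therefore has to distinguish $\F_p$ from such fields.

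We use Stepanov's method. As in Hanson and Petridis~\cite{HP2021}, the auxiliary polynomial is built from high powers of linear forms $X-a$. Their polynomial is a linear combination of such powers, while ours is a Schur polynomial in them.

For an integer $u\geq2$, let $s_u$ be the Schur polynomial of the staircase partition $(u-1,u-2,\ldots,1)$. It has integer coefficients and is homogeneous of degree $u(u-1)/2$. We need three standard facts, all found in \cite[Sections 7.15, 7.17 and 7.21]{St1999}.

\begin{itemize}
\item {\it Bialternant formula.} The Schur polynomial of a partition $\nu$ with at most $N$ parts is $\det(z_i^{\nu_k+N-k})/\det(z_i^{N-k})$, where $1\leq i,k\leq N$.
\item {\it Odd power sums.} Independently of the number of variables, $s_u$ is a polynomial with rational coefficients in the power sums of odd degree. This follows from the Murnaghan--Nakayama rule, since every hook length of a staircase is odd.
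\item {\it Hook-content formula.} The value of $s_u$ at $m$ variables equal to $1$ is $\prod(m+k-i)/h_{ik}$. The product is over the cells $(i,k)$ of the staircase, and $h_{ik}$ is the hook length.
\end{itemize}

The {\it multiplicity} of a polynomial at a point is the least total degree occurring in its expansion about that point.

\begin{lemma}
\label{lem-schur}
Let $N\geq u$ and $N\equiv u\pmod2$. If $w\in\{\pm1\}^N$ has coordinate sum $g\in\mathbb Z$, then $s_u\in\F_p[z_1,\ldots,z_N]$ has multiplicity at least $(u^2-g^2)/4$ at $w$.
\end{lemma}

\begin{proof}
Write $N=2j+u$. The exponents in the numerator of the bialternant formula are
\[
0,2,\ldots,2(j+u-1)\qquad\text{and}\qquad1,3,\ldots,2j-1.
\]
By column operations, we may replace the entries of row $i$ by $(z_i^2-1)^k$ for $0\leq k<j+u$ and $z_i(z_i^2-1)^k$ for $0\leq k<j$. Thus the numerator has multiplicity at least
\[
\binom{j+u}2+\binom j2=\frac{N^2+u^2}4-\frac N2
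\]
at $w$. The denominator is $\prod_{i<k}(z_i-z_k)$, whose multiplicity at $w$ is exactly
\[
\binom{(N+g)/2}2+\binom{(N-g)/2}2=\frac{N^2+g^2}4-\frac N2.
\]
Multiplicities add under multiplication, so the lemma follows by subtraction.
\end{proof}

The next lemma says that, for an integer vector $v$, a single large value of $\chi*v$ forces mass outside the support of $v$.

\begin{lemma}
\label{lem-integer}
Let $v$ be an integer vector supported in a $K$-element set $U\subset\F_p$, and put $g=\chi*v$. Let $u\geq2$ be an integer with $u\equiv\|v\|_1\pmod2$. If $u\leq|g(b_0)|\leq p-u$ for some $b_0\in\F_p$, then
\[
\sum_{b\notin U}g(b)^2\geq(p-1)u-(K-1)u^2.
\]
\end{lemma}

\begin{proof}
Put $N=\|v\|_1$, so that $N\geq|g(b_0)|\geq u$. Form a list $z_1(X),\ldots,z_N(X)$ in $\F_p[X]$ that contains $\operatorname{sgn}(v_a)(X-a)^{(p-1)/2}$ exactly $|v_a|$ times for each $a\in U$. Define
\[
\Theta(X)=s_u\bigl(z_1(X),\ldots,z_N(X)\bigr).
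\]
Then $\deg\Theta\leq(p-1)u(u-1)/4$. By Euler's criterion, the values $z_i(b)$ at $b\in\F_p$ are the residues of integers in $\{0,\pm1\}$ with sum $g(b)$.

All odd power sums of these integers equal $g(b)$. Hence $\Theta(b_0)$ is, up to sign, the residue of the value of $s_u$ at $|g(b_0)|$ ones. Each cell of the staircase has $|k-i|\leq u-2$, so every factor $|g(b_0)|+k-i$ in the hook-content formula lies strictly between $0$ and $p$. Therefore $\Theta(b_0)\neq0$, and $\Theta$ is not the zero polynomial.

For $b\notin U$, every $z_i(b)$ is $\pm1$. By Lemma~\ref{lem-schur}, $\Theta$ vanishes at $b$ to order at least $(u^2-g(b)^2)/4$. Comparing with the degree, we get
\[
(p-K)u^2-\sum_{b\notin U}g(b)^2\leq(p-1)u(u-1),
\]
which is the claim.
\end{proof}

To pass from real vectors to integer vectors, we round at a well-chosen scale.

\begin{lemma}
\label{lem-round}
Let $y\in\mathbb R^K$, $\Lambda>0$ and $0<\varepsilon<1/2$. There are $\lambda\in[\Lambda,\varepsilon^{-3/2}\Lambda]$ and $v\in\mathbb Z^K$ such that
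\[
\|v-\lambda y\|_\infty\leq\frac12,\qquad\|v-\lambda y\|^2\leq\frac K{12(1-2\varepsilon)}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian variable. The Fourier series of $\operatorname{dist}(\cdot,\mathbb Z)^2$ gives, for every real $t$,
\[
\mathbb E\operatorname{dist}(t|Z|,\mathbb Z)^2=\frac1{12}+\sum_{m\geq1}\frac{(-1)^m e^{-2\pi^2m^2t^2}}{\pi^2m^2}\leq\frac1{12},
\]
since the series alternates, starts with a negative term, and has terms of decreasing modulus. Put $\lambda=\Lambda|Z|/\varepsilon$, and let $v$ be a nearest integer vector to $\lambda y$. Then $\mathbb E\|v-\lambda y\|^2\leq K/12$. The event $\varepsilon\leq|Z|\leq\varepsilon^{-1/2}$ has probability at least $1-2\varepsilon$, so some outcome in it has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main2}]
By (\ref{eq-sigma}), it is enough to bound $\sigma=\sigma_K$. Choose a $K$-element set $U$ and real unit vectors $x,y$ supported in $U$ such that $A_Uy=\sigma x$ and $A_U^Tx=\sigma y$.

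Let $v$ be any integer vector supported in $U$ with $\|v\|_1\leq p/2$, and put $g=\chi*v$. Choose $u\equiv\|v\|_1\pmod2$ within distance $1$ of $u_0=(p-1)/(2K-2)$. For large $p$ we have $u\geq2$ and $\|g\|_\infty\leq p/2\leq p-u$, and also
\[
(p-1)u-(K-1)u^2\geq(K-1)(u_0^2-1).
\]
Either $\|g\|_\infty<u$ or Lemma~\ref{lem-integer} applies. Thus, uniformly in $v$,
\begin{equation}
\label{eq-dichotomy}
\|g\|_\infty\leq\Bigl(\frac1{2c}+o(1)\Bigr)\sqrt p
\quad\text{or}\quad
\sum_{b\notin U}g(b)^2\geq\Bigl(\frac1{4c^2}-o(1)\Bigr)pK.
\end{equation}

{\it Proof of (1).} Since $A_U^T=\pm A_U$, we may assume that $\|y\|_1\geq\|x\|_1$. Then $\sigma\sqrt p=B(x,y)\leq\|y\|_1^2$. Let $v\in\{\pm1\}^U$ satisfy $y^Tv=\|y\|_1$. We claim that
\[
\|A_Uv\|^2=\frac1p\sum_{b\in U}g(b)^2\leq\Bigl(1-\frac1{4c^2}+o(1)\Bigr)K.
\]
In the first case of (\ref{eq-dichotomy}), this holds because $1/(4c^2)<1/2$. In the second case, it follows from (\ref{eq-parseval}). On the other hand, $\|A_Uv\|\geq x^TA_Uv=\sigma\|y\|_1$, so $\|A_Uv\|^2\geq\sigma^3\sqrt p$. Hence $\sigma^3\leq c-1/(4c)+o(1)$.

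{\it Proof of (2).} We may assume that $\sigma\geq1/2$. Since $c<\sqrt3$, we can fix $0<\varepsilon<1/2$ with
\[
\rho:=\frac1{2c}-\frac1{\sqrt{12(1-2\varepsilon)}}>0.
\]
Apply Lemma~\ref{lem-round} to $y$ with $\Lambda=4\sqrt K$, and write $v=\lambda y+w$. Then $\|v\|_1\leq\lambda\sqrt K+K/2=O(\sqrt p)$, so (\ref{eq-dichotomy}) applies for large $p$. We have $\|A_Uw\|\leq\|w\|\leq\sqrt K/2$ by (\ref{eq-parseval}), and therefore
\[
\|g\|_\infty\geq\sqrt{p/K}\,\|A_Uv\|\geq\sqrt{p/K}\,\bigl(\lambda\sigma-\sqrt K/2\bigr)\geq\tfrac32\sqrt p.
\]
This excludes the first case of (\ref{eq-dichotomy}).

By (\ref{eq-parseval}), the restriction of $\chi*y$ to the complement of $U$ has norm at most $\sqrt{p(1-\sigma^2)}$, and $\|\chi*w\|\leq\sqrt p\,\|w\|$. The second case of (\ref{eq-dichotomy}) and the triangle inequality now give
\[
\Bigl(\frac1{2c}-o(1)\Bigr)\sqrt{pK}\leq\lambda\sqrt{p(1-\sigma^2)}+\sqrt{\frac{pK}{12(1-2\varepsilon)}}.
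\]
As $\lambda\leq4\varepsilon^{-3/2}\sqrt K$, we conclude that $1-\sigma^2\geq\varepsilon^3\rho^2/16-o(1)$. This proves (2).
\end{proof}

\begin{remark}
The constant $\sqrt3$ comes from comparing the mass $p^2/(4K)$ in Lemma~\ref{lem-integer} with the mass $pK/12$ that rounding can create. For larger $K$, the rounding error alone can account for the former, so this argument does not reach the orders of magnitude in Problem~\ref{prob}.
\end{remark}

\end{document}
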